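# The Exact Worst-Case Benefit of Uniformly Weighted Long-Horizon Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Long model rollouts have been proposed as a replacement for conservatism in offline reinforcement learning, because a tabular critic discounts its error at the truncation point by $\gamma^H$. We determine what remains of this factor under function approximation. Consider policy evaluation with an exact model, a critic class containing the true value, and $k$-step backups weighted equally along the rollout, where $k$ divides $H$. We find the exact worst-case factor at temporal-difference fixed points. It **never falls below $\gamma^{k+\sqrt{2k/(1-\gamma)}}$**. For one-step backups and $\gamma=0.99$, an arbitrarily long rollout is worth about 14 tabular steps. When truncation may be adaptive and the truncation error is small, the same factor is asymptotically minimax over all learners that replay independent $k$-step segments. For one-step backups and a fixed horizon, we show that weights proportional to $\gamma^{2t}$ are the only positive depth weights that restore $\gamma^H$. We also find the sharp limit on the share of real data that a decaying factor allows.

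## 1 Introduction

Model-based offline reinforcement learning (RL) trains a critic on imagined rollouts that branch from a fixed dataset (Janner et al., 2019). Each rollout ends at a state whose value is used as a target but may never be trained. Sims et al. (2024) showed that such *edge-of-reach* states can cause severe overestimation even when the model is perfect.

Ni et al. (2025) propose to control this error by rollout length instead of pessimism. Their algorithm, NEUBAY, imagines hundreds of steps. Their Appendix C supports this choice with a tabular bound: the error at the start of an $H$-step rollout is at most a discounted sum of temporal-difference (TD) errors plus $\gamma^H\epsilon$, where $\epsilon$ is the *bootstrapped error* at truncation.

A parametric critic, however, shares its parameters across rollout depths. The bootstrapped error can then create TD errors elsewhere, even with unlimited data and a class containing the true value. We ask how much of the factor $\gamma^H$ survives this coupling.

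**With equal weights and short backups, little survives in the worst case.** For one-step backups, the exact factor is

$$
\frac{\cosh\big((H-1)\omega/2\big)}{\cosh\big((H+1)\omega/2\big)},\qquad \cosh\omega=\frac1\gamma .
$$

At $\gamma=0.99$ and $H=500$ it equals $0.868$, whereas $\gamma^H<0.007$. Theorem 1 gives the factor for every backup length dividing $H$.

Theorem 2 shows that the obstruction is information-theoretic for learners that replay independent short segments. In particular, for $\gamma\ge1/2$ and any $H$, no number of one-step on-policy transitions guarantees error below a constant multiple of $1/(1-\gamma)$ uniformly over state spaces. Earlier lower bounds under realizability use off-policy data, or data from only the first one or two steps (Appendix A).

The tabular rate can be recovered by changing the loss. For one-step backups and a fixed horizon, Theorem 3 identifies the unique depth weighting that does so. Theorem 4 shows that exponential decay is possible exactly when the real data ratio is below $4(1-\gamma)/(2-\gamma)^2$.

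## 2 Background on Truncated Rollouts

**Rollouts.** A fixed policy in a fixed simulator generates a Markov reward process $x_0,r_1,x_1,\dots$ with rewards in $[-1,1]$. For a Bayesian agent, $x_t$ is the history–action pair. Fix $\gamma\in(0,1)$ and write

$$
Q(x)=\mathbb E\Big[\sum_{t\ge0}\gamma^tr_{t+1}\,\Big|\,x_0=x\Big],\qquad J=\mathbb E\,Q(x_0),\qquad V=\frac1{1-\gamma}.
$$

Values are measured in the simulator, so there is no model error. A rollout is truncated at a stopping time $L$ with $L\ge H$ and $\mathbb EL<\infty$. This covers fixed horizons and uncertainty-based truncation. A critic $f$ has bootstrapped error

$$
\epsilon(f)=\big(\mathbb E\,(f-Q)(x_L)^2\big)^{1/2}.
$$

**TD fixed points.** Let $H=km$ for positive integers $k,m$. For $t<L$, put $t'=\min(t+k,L)$. Define

$$
\delta_t(f)=f(x_t)-\sum_{i=t}^{t'-1}\gamma^{i-t}r_{i+1}-\gamma^{t'-t}f(x_{t'}),
\qquad
B(f,\psi)=\mathbb E\sum_{t<L}\psi(x_t)\,\delta_t(f).
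$$

Optional stopping gives $B(Q,\psi)=0$ for every bounded $\psi$.

Let $\mathcal F$ be a class of bounded functions. We call $f\in\mathcal F$ a *TD fixed point* if

$$
B(f,f-f')\le0\qquad\text{for all }f'\in\mathcal F. \tag{1}
$$

For convex $\mathcal F$, this says that $f$ minimizes the squared loss against its own frozen targets. For linear $\mathcal F$, it is the least-squares TD equation.

Every step has the same weight in (1). When $k=1$ and $L=H$, this is the weighting that NEUBAY applies to imagined steps. We do not analyze its normalization by a random rollout length.

**The value estimate.** For $0\le j<k$, let

$$
J_j(f)=\mathbb E\Big[\sum_{i<j}\gamma^ir_{i+1}+\gamma^jf(x_j)\Big],\qquad
\hat J(f)=\frac1Z\sum_{j<k}\gamma^{-2j}J_j(f),\qquad Z=\sum_{j<k}\gamma^{-2j}.
$$

Then $\hat J(Q)=J$. For one-step backups, $\hat J(f)$ is simply $\mathbb Ef(x_0)$.

**The attenuation factor.** For $\beta\in(0,1]$, let $\omega\ge0$ satisfy $\cosh\omega=1/\beta$, and set

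$$
\rho_m(\beta)=\frac{\cosh((m-1)\omega/2)}{\cosh((m+1)\omega/2)}
=\frac{1-\tanh(\omega/2)\tanh(m\omega/2)}{1+\tanh(\omega/2)\tanh(m\omega/2)}. \tag{2}
$$

This is nonincreasing in $m$. It starts at $\rho_1(\beta)=\beta$ and tends to $e^{-\omega}=\beta/(1+\sqrt{1-\beta^2})$.

## 3 Illustrative Example: A Rollout That Retraces Its Steps

**The folded path.** Take $k=1$ and the deterministic path $0\to1\to\dots\to H$, with state $H$ absorbing. All rewards are zero, so $Q=0$. The critic assigns one parameter to each pair $\{t,H-1-t\}$. One can picture a walk out and back, with a critic that represents position but ignores direction. State $H$ has its own parameter, which is never trained and keeps its initial value $\epsilon$.

**The critic evaluates a random walk.** Each parameter is fitted to the mean of its targets. With the convention $f(-1)=f(H)=\epsilon$, the fixed point satisfies

$$
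f(t)=\frac\gamma2\big(f(t-1)+f(t+1)\big),\qquad 0\le t<H.
$$

Thus $f(0)=\epsilon\,\mathbb E\gamma^\tau$, where $\tau$ is the time at which a simple random walk from $0$ hits $\{-1,H\}$. The gambler's-ruin formula (Feller, 1968) gives $\mathbb E\gamma^\tau=\rho_H(\gamma)$.

The walk has the correct mean duration, $\mathbb E\tau=H$, but it usually ends within a few steps. Lengthening the rollout changes only its rare long excursions.

The tabular bound of Ni et al. still holds here. The TD errors are proportional to $\epsilon$, positive on the way out and negative on the way back. They cancel in the parameter update, but they dominate the discounted sum in that bound.

## 4 The Limits of Long-Horizon Rollouts

In Sections 4.1 and 4.2, write $\rho=\rho_{H/k}(\gamma^k)$. Complete proofs are in Appendices B–D.

### 4.1 How Much Can a Long Rollout Help?

The folded path is the worst case over all processes, critic classes and truncation rules.

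**Theorem 1 (Exact attenuation).**

(a) *If $Q\in\mathcal F$, every TD fixed point satisfies $|\hat J(f)-J|\le\rho\,\epsilon(f)$.*

(b) *For every $\epsilon>0$, equality holds for a deterministic process with $L=H$, zero rewards and a state-aggregation class. From every initialization with $f(x_H)=\epsilon$, fitted value iteration converges to a critic with $f(x_0)=\hat J(f)=\rho\epsilon$.*

*Proof sketch.* Testing (1) against $Q$ makes a quadratic form in the errors nonpositive. A weighted Cauchy–Schwarz inequality makes this form telescope along each rollout. The folded path attains equality. ∎

**Remark 1.** Put $s=k\log(1/\gamma)$. Then $\log(1/\rho)\le s+\log(1+\sqrt{1-e^{-2s}})\le s+\sqrt{2s}$. Since $\log(1/\gamma)\ge1-\gamma$,

$$
\rho\ge\gamma^{\,k+\sqrt{2k/(1-\gamma)}}\qquad\text{for every }H.
$$

The error also affects decisions. If a second action has a known value just below $\rho\epsilon$, a greedy agent chooses the worthless path instead.

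*Table 1: The exact factor for $\gamma=0.99$ and $H=500$.*

| Backup length $k$ | 1 | 5 | 10 | 100 | 500 |
|---|---|---|---|---|---|
| Factor $\rho$ | 0.868 | 0.726 | 0.634 | 0.190 | 0.007 |
| Tabular horizon with the same factor | 14 | 32 | 45 | 165 | 500 |

### 4.2 Can a Different Learner Do Better?

A *replay learner* receives $n$ independent segments with law

$$
\nu(\cdot)=\frac1{\mathbb EL}\,\mathbb E\sum_{t<L}\mathbf 1\{(x_t,r_{t+1},\dots,x_{t'})\in\cdot\}.
$$

It sees state identities but is not told the depth $t$. It knows $\gamma,k,H,\mathbb EL,\mathcal F$ and all the numbers $J_j(f)$. It may use any procedure to estimate $J$.

**Theorem 2 (Minimax attenuation).** *Let $0<\epsilon\le V$. Consider problems in which $Q\in\mathcal F$, all members of $\mathcal F$ are bounded by $V$, and any two members differ by at most $2\epsilon$ at $x_L$.*

(a) *For finite $\mathcal F$, some replay learner has, with probability at least $1-\alpha$, error at most*

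$$
\rho\epsilon+4V\sqrt{\mathbb EL}\,\Big(\frac{\log(2|\mathcal F|^2/\alpha)}n\Big)^{1/4}.
$$

(b) *For every $n$, every replay learner has expected absolute error at least*

$$
\big(\rho-4(1-\gamma^k)\epsilon\big)\,\epsilon
$$

*on some finite problem with $\mathcal F=\{\phi,-\phi\}$. Truncation is adaptive, and the law of $L$ does not depend on $n$.*

(c) *If $k=1$ and $\gamma\ge1/2$, then for every $n$, every replay learner has expected absolute error at least $\epsilon/64$ on some finite problem with $\mathcal F=\{\phi,-\phi\}$ and $L=H$.*

*Proof sketch.* For (a), report the midpoint of the estimates given by approximate TD fixed points. For (b), add loops to the folded path, with opposite mean rewards on its two halves. Negating all rewards reverses $J$ but does not change the replay law of the folded states. Part (c) uses one early loop and one late loop. ∎

**Remark 2.** Parts (a) and (b) match, including the constant, as $n\to\infty$ and then $\epsilon\to0$. Part (c) with $\epsilon=V$ gives error $1/(64(1-\gamma))$ at every horizon, for a value function that is linear in one known feature.

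Theorem 2 does not cover learners that use depth labels or whole trajectories. Monte Carlo estimation, for example, can achieve $\gamma^H\epsilon$. NEUBAY stores whole trajectories, so it is Theorem 1 that concerns its loss. Theorem 2 shows that a remedy must use information beyond short segments.

### 4.3 Which Weights Restore the Tabular Rate?

From here on, $k=1$ and $L=H$. Give depth $t$ a weight $w_t>0$ in the definition of $B$. Let $\rho(w)$ be the least constant such that

$$
|\mathbb Ef(x_0)-J|\le\rho(w)\,\epsilon(f)
$$

for every process, every class containing $Q$, and every weighted TD fixed point. Set $\rho(w)=\infty$ if there is no such constant. Write $\|e\|_t^2=\mathbb E\,e(x_t)^2$.

**Theorem 3 (The unique optimal weights).**

(a) *We have $\rho(w)\ge\gamma^H$, with equality if and only if $w_t=w_0\gamma^{2t}$ for all $t<H$.*

(b) *If $w_t=\lambda^t$ with $\lambda\ge\gamma^2$, then $\rho(w)=\lambda^{H/2}\rho_H(\gamma/\sqrt\lambda)$.*

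(c) *Let $w_t=\gamma^{2t}$, and let $\mathcal F$ be a finite-dimensional linear space that need not contain $Q$. Every weighted TD fixed point satisfies*

$$
\|f-Q\|_0^2\le\gamma^{2H}\epsilon(f)^2+\min_{f'\in\mathcal F}\sum_{t<H}\gamma^{2t}\|f'-Q\|_t^2 .
$$

**Remark 3.** The familiar occupancy weights $\gamma^t$ give a factor of order $\gamma^{H/2}$, so they lose half the exponent. Part (c) extends the tabular bound to linear critics, with the best approximation error in place of the TD errors.

### 4.4 How Much Real Data Can Be Mixed In?

NEUBAY gives real transitions a share $\kappa\in(0,1)$ of the loss. We model this by starting the process one step earlier, at a dataset pair $x_{-1}$. Its successor $x_0$ starts the rollout, so real targets have exactly the law of rollout starts.

Set $w_{-1}=\kappa$ and $\sum_{t=0}^{H-1}w_t=1-\kappa$. The error is still measured at $x_0$. Define

$$
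\kappa^*=\frac{4(1-\gamma)}{(2-\gamma)^2},\qquad \chi=\frac{\kappa\gamma^2}{4(1-\kappa)(1-\gamma)},
$$

so that $\kappa<\kappa^*$ exactly when $\chi<1$.

**Theorem 4 (The critical real data ratio).**

(a) *With equal weights on imagined steps, $\rho(w)=\infty$ whenever $H\ge4(1-\kappa)/(\kappa\gamma^2)$.*

(b) *If $\kappa\ge\kappa^*$, then $\rho(w)\ge1$ for every $H$ and every weighting of the imagined steps.*

(c) *If $\kappa<\kappa^*$, imagined weights proportional to $\lambda^t$ with $\lambda=\gamma/(2-\gamma)$ give $\rho(w)\le\lambda^{H/2}/\sqrt{1-\chi}$.*

**Remark 4.** In (a), longer rollouts weaken the guarantee. They dilute the weight on the first imagined step, which supplies every real target. At $\gamma=0.99$ we have $\kappa^*\approx0.039$, while the ratios tuned by Ni et al. range from $0.05$ to $0.95$.

## 5 Discussion

**Guidelines suggested by the bounds.**

- *Choose backup length together with rollout length.* With equal weights, steps far beyond $k+\sqrt{2k/(1-\gamma)}$ add almost nothing to the worst-case guarantee.
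- *Record the depth.* Multiplying the one-step loss by $\gamma^{2t}$ restores the tabular factor when only imagined data are used.
- *Account for real targets.* A large real data ratio can remove the guarantee under every depth weighting.

**Conclusion.** Under function approximation, the factor $\gamma^H$ depends on the loss as well as the rollout. With equally weighted $k$-step backups, its exact worst-case replacement is $\rho_{H/k}(\gamma^k)$.

**Future work.** These are worst-case results for a fixed policy and an exact model, and we have run no experiments. They are compatible with the gains reported for NEUBAY, whose learned features may separate rollout depths and whose real data may correct model error. It remains to determine when feature learning prevents folding, and how model error changes the optimal weights.

## A Related Work

**Rollout length and bootstrapping.** The closest results are the tabular propagation bounds of Sims et al. (2024) and Ni et al. (2025). Those bounds take the TD errors as given, whereas Theorem 1 includes the TD errors caused by the bootstrapped error. Training a critic uniformly over rollout depths appears in Feinberg et al. (2018). Lim and Lee (2025) bound the backup length needed for off-policy stability. The folded path is stable, and the difficulty lies in its limit.

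**Weighted TD learning.** Stationary weighting makes the projected Bellman operator a contraction (Tsitsiklis and Van Roy, 1997). So do untruncated geometric weights $\lambda^t$ with $\gamma^2<\lambda<1$ (Hallak et al., 2016; see also van der Laan and Kallus, 2025). Theorem 3(c) applies that argument at the endpoint $\lambda=\gamma^2$ and keeps the truncation term. The exact finite-horizon factors and the uniqueness statement are the additions here. The example in Theorem 4(b) is a version of the two-state counterexample of Tsitsiklis and Van Roy (1996), and part (c) shows that it determines the threshold.

**Lower bounds under realizability.** Wang et al. (2021), Amortila et al. (2020), Foster et al. (2022) and Jia et al. (2024) prove hardness for off-policy data or data confined to the first one or two steps. Theorem 2 uses the evaluated policy's own data, at any horizon, and has a matching constant. Amortila et al. (2026) give complementary instance-dependent upper bounds for linear critics.

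**Borrowed techniques.** Hiding states among many copies follows Foster et al. and Jia et al. The interval estimator is in the spirit of Jiang and Huang (2020). Lemma 1 uses the standard ground-state argument for discrete Hardy inequalities. The related link between TD learning and Dirichlet forms appears in Ollivier (2018).

## B Proofs for Equal Weights

For a length $m$ and discount $\beta=1/\cosh\omega$, define the *profile*

$$
g_i=\cosh\big((i-\tfrac{m-1}2)\omega\big),\qquad i\in\mathbb Z.
$$

It satisfies

$$
\tfrac\beta2(g_{i-1}+g_{i+1})=g_i,\qquad g_{m-1-i}=g_i,\qquad g_0/g_m=\rho_m(\beta). \tag{3}
$$

### B.1 Proof of Theorem 1

**Part (a).** By (1), $B(f,f-Q)\le0$. Also $B(Q,Q-f)=0$. Apply Lemma 2 with $f'=Q$.

**Part (b).** Use the zero-reward path on $\{0,\dots,H\}$. For $0\le i<m$ and $0\le j<k$, tie state $ik+j$ to state $(m-1-i)k+j$. State $H$ forms its own cell.

Fitted iteration replaces each trained value by the mean of its targets and leaves $f(H)=\epsilon$ unchanged. This is a $\gamma^k$-contraction on the trained values in the maximum norm.

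Take the profile for $(m,\gamma^k)$ and put $f(ik+j)=\epsilon\gamma^{-j}g_i/g_m$. The target at $ik+j$ is $\epsilon\gamma^{k-j}g_{i+1}/g_m$, including when $i=m-1$. The target at its partner has $g_{m-i}=g_{i-1}$ in place of $g_{i+1}$. By (3), the mean of the two is $f(ik+j)$.

Hence $f$ is the limit and satisfies (1). Finally, $J_j(f)=\gamma^jf(j)=\rho\epsilon$ for each $j<k$, while $J=0$. ∎

### B.2 Proof of Theorem 2

**Part (a).** Estimate $B(f,f-f')$ by $\mathbb EL$ times the sample mean of $(f-f')(x_t)\delta_t(f)$, and call the estimate $\hat B(f,f-f')$. Each factor is bounded by $2V$. By Hoeffding's inequality, with probability at least $1-\alpha$, all these estimates have error at most

$$
\eta=4V^2\,\mathbb EL\,\sqrt{2\log(2|\mathcal F|^2/\alpha)/n}.
$$

Retain each $f$ with $\hat B(f,f-f')\le\eta$ for all $f'$. On the above event, $Q$ is retained. Any two retained functions satisfy $B(f,f-f')+B(f',f'-f)\le4\eta$. Since $\rho\le\gamma^k$ and $Z\ge1$, Lemma 2 gives

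$$
(\hat J(f)-\hat J(f'))^2\le4\rho^2\epsilon^2+8\eta .
$$

The midpoint of the largest and smallest retained estimates therefore has error at most $\rho\epsilon+\sqrt{2\eta}$. This implies the stated bound.

**Part (b).** Write $\beta=\gamma^k$. We may assume $(1-\beta)\epsilon<1$, since otherwise the bound is negative.

**Step 1: Choose a loop probability.** For $p\in[0,1]$, define

$$
\beta_p=\frac{\beta(1-p)}{1-\beta p},\qquad \theta_p=\sqrt{1-\beta_p^2}.
$$

Choose $p\in(0,1)$ with

$$
p=\epsilon(1-\beta p)\theta_p. \tag{4}
$$

Such a $p$ exists because the right side is positive at $0$ and below $1$ at $1$. Let $g$ be the profile for $(m,\beta_p)$, and put $q_i=\epsilon g_i/g_m$.

**Step 2: Build the process.** The states are $(i,j)$ for $0\le i<m$ and $0\le j<k$, together with an absorbing state $(m,0)$ that pays $(1-\gamma)\epsilon$ per step. Start at $(0,0)$ and truncate on reaching $(m,0)$. The transitions are:

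- For $j<k-1$, state $(i,j)$ moves to $(i,j+1)$ with reward zero.
- With probability $1-p$, state $(i,k-1)$ moves to $(i+1,0)$ with reward zero.
- With probability $p$, it returns to $(i,0)$ with a reward in $\{-1,1\}$ of mean

$$
R_i=\frac{(1-\beta p)(q_i-\beta_pq_{i+1})}{\gamma^{k-1}p}.
$$

Thus $L\ge H$ and $\mathbb EL=H/(1-p)$. With $\cosh\omega_p=1/\beta_p$, the addition formula gives

$$
g_i-\beta_pg_{i+1}=-\theta_p\sinh\big((i-\tfrac{m-1}2)\omega_p\big).
$$

Hence $R_{m-1-i}=-R_i$. The hyperbolic sine has absolute value at most $g_0$, and $g_0/g_m\le\beta_p\le\gamma^k$. By (4), $|R_i|\le\gamma$, so the rewards are well defined.

The definition of $R_i$ is the Bellman equation

$$
q_i=\gamma^{k-1}pR_i+\beta\big(pq_i+(1-p)q_{i+1}\big).
$$

Therefore $Q(i,j)=\gamma^{-j}q_i$, $Q(x_L)=\epsilon$ and $J=\epsilon\rho_m(\beta_p)$.

**Step 3: Check the symmetry.** Put $(i,j)$ and $(m-1-i,j)$ in one cell, and give the absorbing state its own cell. Then $Q$ is constant on cells.

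Every nonabsorbing state is visited $1/(1-p)$ times in expectation. Each segment contains exactly one transition out of a state $(i,k-1)$.

- If that transition advances, all rewards in the segment are zero.
- If it loops, levels $i$ and $m-1-i$ produce the same cell sequence, with equal weights and opposite mean rewards. Their mixture gives a fair sign.

The replay law of cells and rewards is thus invariant under negating rewards. The first $k-1$ rewards vanish, so Lemma 3 applies.

**Step 4: Compare the factors.** Let $u=\tanh(\omega/2)$ and $u_p=\tanh(\omega_p/2)$, where $\cosh\omega=1/\beta$. Equation (4) gives

$$
1-\beta_p=\frac{1-\beta}{1-\beta p}=(1-\beta)(1+\beta\epsilon\theta_p).
$$

Substitute

$$
1-\beta_p=\frac{2u_p^2}{1+u_p^2},\qquad \theta_p=\frac{2u_p}{1+u_p^2},\qquad u^2=\frac{1-\beta}{1+\beta}.
$$

This yields $u_p^2-u^2=2\beta\epsilon u^2u_p$, so

$$
0<u_p-u<2\beta\epsilon u^2\le(1-\beta)\epsilon.
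$$

The function $T(u)=\tanh(m\operatorname{artanh}u)$ is concave on $[0,1)$, since its derivative $m\cosh^2(\omega/2)/\cosh^2(m\omega/2)$ is nonincreasing. As $T(0)=0$, we have $uT'\le T\le1$. By (2), $|d\rho_m/du|\le2(T+uT')\le4$. Consequently

$$
J>\big(\rho-4(1-\beta)\epsilon\big)\epsilon .
$$

The inequality is strict, so Lemma 3 with a small enough $\eta$ proves the claim.

**Part (c).** Set

$$
h=\min(H,\lceil V\rceil),\quad c=\frac{1-\gamma^H}{1-\gamma^h},\quad a=\frac{\epsilon}{31.2},\quad
R=\frac{a(1-\gamma^2)}\gamma,\quad b=\frac{a(1+\gamma)(1+c)}\gamma .
$$

The process starts in either of two branches with probability $1/2$. Loop rewards lie in $\{-1,1\}$, and unspecified rewards are zero.

- *Early branch.* It starts at a state $s_E$, which loops with probability $\gamma$ and mean loop reward $R$. Otherwise $s_E$ moves to an absorbing state.
- *Late branch.* It takes $H-h$ deterministic steps to a state $s_L$, which loops with probability $\gamma$ and mean loop reward $-cR$. Otherwise $s_L$ enters a deterministic path of $h$ states. The last of these is absorbing and pays $(1-\gamma)b\gamma^{-(h-1)}$ per step.

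The final path has values $b,b/\gamma,\dots,b/\gamma^{h-1}$. The identities

$$
a=\gamma R+\gamma^2a=-\gamma cR+\gamma^2a+\gamma(1-\gamma)b
$$

show that $Q(s_E)=Q(s_L)=a$. Hence $J\ge a/2>\epsilon/64$.

We have $c\le(1-e^{-1})^{-1}<1.6$. Since $\gamma\ge1/2$, also $b<7.8a$ and $\gamma^{-(h-1)}\le\gamma^{-V}\le4$. All values therefore lie in $[0,\epsilon]$, and the absorbing reward is at most $1$. Moreover $R\le cR\le4.8a(1-\gamma)<1$.

Put $s_E$ and $s_L$ in one cell and leave the other states separate. Their expected visit counts before depth $H$ are $V(1-\gamma^H)/2$ and $V(1-\gamma^h)/2$. By the choice of $c$, their loop rewards mix to a fair sign. The paying absorbing state cannot be reached before depth $H$, so all other replayed rewards are zero. Lemma 3 completes the proof. ∎

## C Proofs for General Weights

Define

$$
D_w(y)=\sum_t w_t\,y_t(y_t-\gamma y_{t+1}),
$$

where the sum includes $t=-1$ when real data are used. By Lemma 4, $\rho(w)$ is the least $C$ such that $D_w(y)\le0$ implies $|y_0|\le C|y_H|$.

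### C.1 Proof of Theorem 3

**Part (b).** Put $z_t=\lambda^{t/2}y_t$ and $\beta=\gamma/\sqrt\lambda$. Then $D_w(y)=\sum_{t<H}z_t(z_t-\beta z_{t+1})$. By Lemma 1, $D_w(y)\le0$ implies $|z_0|\le\rho_H(\beta)|z_H|$. The profile for $(H,\beta)$ has $D_w=0$ and attains this bound.

**Part (a).** The sequence $y_t=\gamma^{H-t}$ has $D_w(y)=0$, so $\rho(w)\ge\gamma^H$. Part (b) gives equality for $w_t\propto\gamma^{2t}$.

For any other weights, some $1\le t<H$ has

$$
\frac{\partial D_w}{\partial y_t}=(w_t-\gamma^2w_{t-1})\,y_t\ne0
$$

at this sequence. Perturb $y_t$ to make $D_w$ negative. By continuity we can then increase $y_0$ while keeping $D_w<0$ and $y_H=1$. Hence $\rho(w)>\gamma^H$.

**Part (c).** Let $\|e\|_w^2=\sum_{t<H}\gamma^{2t}\|e\|_t^2$, and let $\Pi$ be the orthogonal projection onto $\mathcal F$ in this seminorm. Writing $\mathcal T$ for the Bellman operator, (1) says that $\|f-\Pi\mathcal Tf\|_w=0$. Pythagoras' theorem and Jensen's inequality give

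$$
\|f-Q\|_w^2=\|\Pi(\mathcal Tf-Q)\|_w^2+\|\Pi Q-Q\|_w^2
\le\sum_{t=1}^H\gamma^{2t}\|f-Q\|_t^2+\|\Pi Q-Q\|_w^2.
$$

Cancel the terms with $1\le t<H$. ∎

### C.2 Proof of Theorem 4

The real term $\kappa y_{-1}(y_{-1}-\gamma y_0)$ is minimized at $y_{-1}=\gamma y_0/2$, where it equals $-\kappa\gamma^2y_0^2/4$. We may always make this choice.

**Part (a).** Take $y_0=1$ and $y_1=\dots=y_H=0$. Then $D_w=(1-\kappa)/H-\kappa\gamma^2/4\le0$.

**Part (b).** Take $y_0=\dots=y_H=1$. Then $D_w=(1-\kappa)(1-\gamma)(1-\chi)\le0$.

**Part (c).** Use $2y_ty_{t+1}\le y_t^2+y_{t+1}^2$ and $\gamma/2=(1-\gamma/2)\lambda$. The imagined terms telescope:

$$
\sum_{t=0}^{H-1}w_ty_t(y_t-\gamma y_{t+1})\ge(1-\tfrac\gamma2)\,w_0\,(y_0^2-\lambda^Hy_H^2).
$$

Since $w_0\ge(1-\kappa)(1-\lambda)$, we have $(1-\gamma/2)w_0\ge(1-\kappa)(1-\gamma)$. Thus $D_w(y)\le0$ implies $(1-\chi)y_0^2\le\lambda^Hy_H^2$. ∎

## D Auxiliary Lemmas

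**Lemma 1 (Path inequality).** *For $\beta\in(0,1]$, $\ell\ge m\ge1$ and real $y_0,\dots,y_\ell$,*

$$
\sum_{i<\ell}y_i(y_i-\beta y_{i+1})\ge\frac\beta2\Big(\frac{y_0^2}{\rho_m(\beta)}-\rho_m(\beta)\,y_\ell^2\Big).
$$

*Both sides vanish when $\ell=m$ and $y$ is the profile for $(m,\beta)$.*

*Proof.* Let $g$ be the profile for $(\ell,\beta)$. We have

$$
2y_iy_{i+1}\le\frac{g_{i+1}}{g_i}y_i^2+\frac{g_i}{g_{i+1}}y_{i+1}^2,
$$

with equality at $y=g$. By (3),

$$
y_i(y_i-\beta y_{i+1})\ge\frac\beta2\Big(\frac{g_{i-1}}{g_i}y_i^2-\frac{g_i}{g_{i+1}}y_{i+1}^2\Big).
$$

Sum over $i$, and use $g_0/g_{-1}=g_{\ell-1}/g_\ell=\rho_\ell(\beta)\le\rho_m(\beta)$. For the last claim, $g_0=\rho_m(\beta)g_m$ when $\ell=m$. ∎

**Lemma 2 (Comparison of two critics).** *For bounded $f,f'$, with $e=f-f'$ and $\rho=\rho_m(\gamma^k)$,*

$$
(\hat J(f)-\hat J(f'))^2\le\rho^2\,\mathbb Ee(x_L)^2+\frac{2\rho}{\gamma^kZ}\big(B(f,e)+B(f',-e)\big).
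$$

*Proof.* Put $y_t=e(x_t)$ for $t\le L$, and $y_{L+j}=\gamma^{-j}e(x_L)$ for $0\le j<k$. The rewards cancel, so

$$
B(f,e)+B(f',-e)=\mathbb E\sum_{t<L}y_t(y_t-\gamma^ky_{t+k}).
$$

Split the sum by residues modulo $k$. Each class has at least $m$ terms, and their endpoints are $L,\dots,L+k-1$ in some order. Lemma 1, applied on each sample path, bounds the sum below by

$$
\frac{\gamma^k}2\Big(\frac1\rho\sum_{j<k}y_j^2-\rho Z\,e(x_L)^2\Big).
$$

Finally, $\hat J(f)-\hat J(f')=Z^{-1}\sum_{j<k}\gamma^{-j}\mathbb Ey_j$. By Cauchy–Schwarz, its square is at most $Z^{-1}\sum_{j<k}\mathbb Ey_j^2$. ∎

**Lemma 3 (Hiding state identities).** *Consider a finite process whose first $k-1$ rewards vanish and whose truncation time depends only on its states. Suppose that $Q$ is constant on the cells of a partition, and that the replay law of cells and rewards is invariant under negating rewards. Then for every $n$ and $\eta>0$, every replay learner has expected absolute error at least $(1-\eta)|J|$ on some finite problem with $Q\in\mathcal F=\{\phi,-\phi\}$. In that problem, $L$ and $|Q(x_L)|$ have their original laws.*

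*Proof.* Replace each state by $M$ copies, and draw a fresh uniform copy at every visit. Relabel the copies within each cell by a uniformly random permutation. Multiply all rewards by an independent uniform sign $\sigma$.

Let $\phi$ assign to each label the original value of its cell. The new value function is $\sigma\phi$, and the target is $\sigma J$. The class $\mathcal F$, the mean $\mathbb EL$ and the numbers $J_j(\pm\phi)$ depend on neither the sign nor the permutations.

The data contain at most $n(k+1)$ state occurrences. Some copy repeats with probability at most $n^2(k+1)^2/(2M)$. Given the underlying segments and no repetition, the labels are a uniform draw without replacement within each cell.

The data law is therefore within that total variation distance of the following reference law: draw the cells and rewards, then attach uniformly chosen distinct labels. The reference law does not depend on $\sigma$. For large $M$, the data laws for the two signs are thus within distance $\eta$ of each other.

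Every estimate $v$ satisfies $|v-J|+|v+J|\ge2|J|$. Integrating over the common part of the two laws gives average error at least $(1-\eta)|J|$. Some choice of sign and permutations has error at least this average. ∎

**Lemma 4 (Reduction to sequences).** *The constant $\rho(w)$ is the least $C$ such that $|y_0|\le C|y_H|$ for every real sequence with $D_w(y)\le0$.*

*Proof.* Let $f$ be a weighted fixed point in a class containing $Q$. Put $e=f-Q$ and $y_t=\|e\|_t$. By Cauchy–Schwarz and (1),

$$
D_w(y)\le\sum_tw_t\,\mathbb E\big[e(x_t)(e(x_t)-\gamma e(x_{t+1}))\big]=B(f,f-Q)\le0 .
$$

Hence $|\mathbb Ee(x_0)|\le y_0\le C\epsilon(f)$.

Conversely, suppose $D_w(y)\le0$. Take a deterministic zero-reward path with $f(x_t)=y_t$, and let $\mathcal F=\{cf:0\le c\le1\}$. This class contains $Q=0$, and $B(f,f-cf)=(1-c)D_w(y)\le0$. So $f$ is a fixed point with initial error $|y_0|$ and bootstrapped error $|y_H|$. ∎
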